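\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\um}{\underline{\mu}}
\newcommand{\cS}{\mathcal{S}}
\begin{document}

\title{\bf On the Time Needed for Non-Bayesian Social Learning without a Revealing Signal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Molavi and Jadbabaie showed that agents who average their Bayesian posteriors with their neighbors' beliefs learn the true state even when no signal is \emph{revealing}, that is, more likely under the true state than under every other. We determine what this extension costs in time. We consider independent binary signals with a common likelihood function and a small strength $\eps$, and agents whose priors and self-reliances are bounded away from zero. With a revealing signal, the time to reach a small fixed error is of order $\eps^{-2}$ on every strongly connected network. Without one, we prove a lower bound for every such network, which grows as influence is spread more evenly. The bound is tight for symmetric networks in which all agents have the same return probabilities. The time is of order $\eps^{-3}$ on large rings, $\eps^{-4}/\log(1/\eps)$ on large two-dimensional tori, and $\eps^{-4}$ in higher dimensions. For three states and a common prior with a correct forecast, we also find the whole learning curve on these networks, with exact constants, under a condition relating their size to $\eps$.
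\end{abstract}

\section{Introduction}

Suppose that the members of a community are asking whether a treatment is helpful, harmful, or without effect, and that in fact it has no effect. A person who thinks it equally likely to be helpful and harmful predicts the next patient's outcome correctly, however little weight she puts on the truth. On her own she will still learn. Chance pushes her toward one of the two wrong answers, her predictions become wrong, and the truth gains weight. If she keeps averaging her opinion with those of other people, however, most of these chance movements cancel before they can be tested. We study how much this delays learning.

In the model of Jadbabaie, Molavi, Sandroni, and Tahbaz-Salehi \cite{JMST}, each agent repeatedly replaces her belief by a convex combination of her Bayesian posterior and the beliefs of her neighbors. The first analysis of this rule required a revealing signal for each agent. Molavi and Jadbabaie \cite{MJ11} removed that requirement. Their motivating example has three coins, with the bias of the true coin between those of the two false ones. They also state that convergence is exponentially fast. It is natural to hope that their theorem has a quantitative form in which the absence of a revealing signal does little harm.

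We show that it does not. Let signals be binary and independent, and let all agents use the same likelihood function, whose states differ by amounts of order $\eps$. Let priors and self-reliances be bounded away from zero. A lone agent needs about $\eps^{-2}$ periods to bring her error below a small constant. If there is a revealing signal, so does every strongly connected network. If there is none, we prove that every such network needs at least a constant times
\[
\eps^{-2}\big/\,\bar I
\]
periods. Here $\bar I$ is the largest weight that an agent's opinion puts on any one individual after $k$ rounds of plain averaging, averaged over agents and over $k<\eps^{-2}$. Vanishing individual influence is what makes a crowd wise in the sense of Golub and Jackson \cite{GJ}. In our setting it makes the crowd slow.

For symmetric networks in which all agents have the same return probabilities, we prove a matching upper bound. The learning time is then of order $\eps^{-4}$ times the harmonic mean of $\eps^2+1-\lambda$ over the eigenvalues $\lambda$ of the weight matrix. We also show that no symmetric network of $n$ agents with link weights bounded below can beat the order $\min\{n\eps^{-2},\eps^{-3}\}$, which the ring attains. Finally, we take three states and a common prior with a correct forecast. On the symmetric networks with equal return probabilities, and under a size condition, we show that with high probability all agents stay close to one explicit deterministic learning curve.

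Earlier work on the speed of linear pooling has concentrated on the exponent of convergence as time tends to infinity in a fixed network. Bounds on this exponent appear in \cite{MJ12,JMT}. Kayaalp, \.Inan, Telatar, and Sayed \cite{KITS} identify it with a Lyapunov exponent for the variant in which agents exchange updated beliefs. Asymptotic rates for wider classes of rules are studied in \cite{MTJ,ORC}. The Lyapunov exponent compares each false state with the truth separately. It therefore misses the effect studied here, in which a mixture of false states imitates the truth. Finite-time bounds are known for log-linear pooling \cite{NOU}, where false states can also be treated one at a time. Spectral sums like ours describe the disagreement in linear consensus with additive noise \cite{XBK,BJMP}, and the related collision probabilities are standard in the study of directed polymers \cite{CSZ}. To our knowledge, they have not been shown to determine the learning time of the nonlinear dynamics of \cite{MJ11}.

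\section{The Model}

The set of states $\Theta\subset[-1,1]$ is finite, has at least two elements, and contains the true state $\theta^*=0$. In each period $t\ge1$, each of $n$ agents observes a signal $\omega_{i,t}\in\{0,1\}$. Signals are independent across agents and periods, with likelihood function
\[
\ell(1\mid\theta)=p+\eps\theta,\qquad \ell(0\mid\theta)=1-p-\eps\theta .
\]
Here $p\in(0,1)$ is fixed and $\eps>0$ is the signal strength. All probabilities are computed under $\theta^*$. We write $\E_t$ for expectation given the signals up to time $t$.

The network is a stochastic matrix $A=(a_{ij})$, and $A^k_{ij}$ denotes an entry of $A^k$. Starting from deterministic priors, beliefs follow the rule of \cite{JMST,MJ11}:
\begin{equation}\label{rule}
\mu_{i,t+1}(\theta)=a_{ii}\,\mu_{i,t}(\theta)\frac{\ell(\omega_{i,t+1}\mid\theta)}{m_{i,t}(\omega_{i,t+1})}+\sum_{j\ne i}a_{ij}\mu_{j,t}(\theta),
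\end{equation}
where $m_{i,t}(\cdot)=\sum_\theta\ell(\cdot\mid\theta)\mu_{i,t}(\theta)$ is the agent's forecast. We take $A$ to be irreducible, that is, the network is strongly connected. Let $v$ be the probability vector with $v'A=v'$, and put $\|f\|^2=\sum_iv_i|f_i|^2$. Jensen's inequality gives $\|Af\|\le\|f\|$.

Omitting an agent's index gives the vector over all agents. Products, absolute values, and inequalities of vectors are understood componentwise. We describe a belief by its weight on the truth, its weight on the false states, its mean, and its variance:
\[
z_t=\mu_t(0),\qquad x_t=1-z_t,\qquad y_t=\sum_\theta\theta\mu_t(\theta),\qquad w_t=\sum_\theta\theta^2\mu_t(\theta)-y_t^2 .
\]
Let $\rho=\min_{\theta\ne0}\theta^2$. The Cauchy--Schwarz inequality gives $y^2\le x(w+y^2)$, and hence $w\ge z(w+y^2)$. It follows that
\begin{equation}\label{ineq}
|y|\le x,\qquad \rho x\le w+y^2\le x,\qquad w\ge\rho xz,\qquad xw\ge y^2z .
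\end{equation}

Put $\sigma^2=p(1-p)$ and
\[
\xi_{i,t}=\omega_{i,t}-p,\qquad \alpha_{i,t}=\frac{a_{ii}}{m_{i,t}(0)m_{i,t}(1)},\qquad \zeta_{t+1}=\eps\alpha_t(\xi_{t+1}-\eps y_t).
\]
Since $m_{i,t}(1)=p+\eps y_{i,t}$, checking the two values of the signal shows that (\ref{rule}) is equivalent to
\begin{equation}\label{rule2}
\mu_{t+1}(\theta)=A\mu_t(\theta)+(\theta-y_t)\mu_t(\theta)\zeta_{t+1}.
\end{equation}
In particular,
\begin{equation}\label{xy}
x_{t+1}=Ax_t+y_tz_t\zeta_{t+1},\qquad y_{t+1}=Ay_t+w_t\zeta_{t+1},\qquad \E_t\zeta_{t+1}=-\eps^2\alpha_ty_t .
\end{equation}

\section{Learning in Finite Time}

We begin with the quantity to be estimated.

\begin{definition}
The error at time $t$ is $e_t=\sum_iv_i\E x_{i,t}$. For $\eta>0$, the learning time is $T(\eta)=\min\{t:e_t\le\eta\}$.
\end{definition}

When $A$ is symmetric, $e_t$ is the expected weight that a uniformly chosen agent puts on the false states. The following assumption is in force throughout.

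\begin{assumption}\label{as}
The network is strongly connected, and there are constants $a,\um>0$ such that $a_{ii}\ge a$ and $\mu_{i,0}(\theta)\ge\um$ for all $i$ and $\theta$.
\end{assumption}

The letters $c$ and $C$ denote positive constants that depend only on $p,\Theta,a,\um$, and $\eta$. They do not otherwise depend on the network, and they do not depend on $n$ or $\eps$. We write $f\asymp g$ if $cg\le f\le Cg$. All results below assume that $\eps$ is smaller than such a constant. Forecasts are then bounded away from zero, so $4a\le\alpha_{i,t}\le Ca_{ii}$.

In our setting, the main result of \cite{MJ11} reads as follows.

\begin{theorem}[Molavi and Jadbabaie \cite{MJ11}]
For every agent $i$, $\mu_{i,t}(\theta^*)\to1$ almost surely.
\end{theorem}

A signal $s$ is \emph{revealing} if $\ell(s\mid\theta)<\ell(s\mid\theta^*)$ for all $\theta\ne\theta^*$. Here such a signal exists exactly when all false states have the same sign.

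\begin{example}
The coins in Example~1 of \cite{MJ11} have biases $1/4$, $1/3$, and $3/5$, and the middle one is true. They correspond to $p=1/3$, $\Theta=\{-5/16,0,1\}$, and $\eps=4/15$. Our results describe this family as $\eps$ decreases.
\end{example}

The network enters through two numbers. Let $N=\lceil\eps^{-2}\rceil$ and $I_k=\sum_iv_i\max_jA^k_{ij}$, and define
\[
G^+=\sum_{k=0}^{N-1}I_k,\qquad G^-=\min_j\ \sum_{k=0}^{N-1}\sum_i\frac{v_i}{v_j}\,(A^k_{ij})^2 .
\]
Both lie between $1$ and $N$. The average influence $\bar I$ of the introduction is $G^+/N$. The sequence $I_k$ is nonincreasing, because $\max_jA^{k+1}_{ij}\le\sum_la_{il}\max_jA^k_{lj}$.

The first lemma is a quantitative form of the argument used in \cite{JMST} to show that forecasts become correct.

\begin{lemma}\label{basic}
We have $0\le e_t-e_{t+1}\le C\eps^2$ for all $t$, and $\sum_{t\ge0}\E\|y_t\|^2\le C\eps^{-2}$.
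\end{lemma}

\begin{proof}
By (\ref{xy}),
\begin{equation}\label{progress}
e_t-e_{t+1}=\eps^2\sum_iv_i\E[\alpha_{i,t}z_{i,t}y_{i,t}^2],
\end{equation}
which gives the first claim. Concavity of the logarithm in (\ref{rule}), followed by Pinsker's inequality, gives
\[
\E_t\log z_{i,t+1}\ge\sum_ja_{ij}\log z_{j,t}+2a\eps^2y_{i,t}^2 .
\]
Average with weights $v_i$, take expectations, and sum over $t$. This yields $2a\eps^2\sum_t\E\|y_t\|^2\le\log(1/\um)$.
\end{proof}

By (\ref{progress}), the error decreases only while forecasts are wrong. To bound the learning time from below, we must show that averaging keeps forecasts nearly right, even though the dynamics are nonlinear and the network is arbitrary. We do so with a potential function evaluated at the beliefs that agents would hold after $k$ further rounds of averaging without signals. Summing over $k$ makes the gains from averaging telescope, and these gains pay for the nonlinear terms.

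\begin{lemma}\label{key}
For all $t_0,t\ge0$,
\[
e_{t_0+t}\ \ge\ \sum_iv_i\,\E\Big[x_{i,t_0}-\frac{y_{i,t_0}^2}{\rho\,x_{i,t_0}}\Big]-C\eps^4G^+t .
\]
\end{lemma}

\begin{proof}
Let $\phi(x,y)=\rho x-y^2/x$ for $x>0$. We use two identities. If $q=\bar y/\bar x$, then
\begin{equation}\label{expand}
\phi(\bar x+\Delta_x,\bar y+\Delta_y)=\phi(\bar x,\bar y)+(\rho+q^2)\Delta_x-2q\Delta_y-\frac{(\Delta_y-q\Delta_x)^2}{\bar x+\Delta_x}.
\end{equation}
If moreover $(\bar x,\bar y)=\sum_jP_j(x_j,y_j)$ for a probability vector $P$, and $q_j=y_j/x_j$, then
\begin{equation}\label{gap}
\phi(\bar x,\bar y)-\sum_jP_j\phi(x_j,y_j)=\sum_jP_jx_j(q_j-q)^2 .
\end{equation}
Define
\[
\Phi_k(t)=\sum_iv_i\,\phi\big((A^kx_t)_i,(A^ky_t)_i\big).
\]
By (\ref{gap}) and $v'A=v'$, we have $\Phi_0(t)\le\Phi_1(t)\le\dots\le\rho\,v'x_t$.

Fix $i,k,t$ and suppress time indices. By (\ref{xy}), the pair $((A^kx_{t+1})_i,(A^ky_{t+1})_i)$ equals $(\bar x+\Delta_x,\bar y+\Delta_y)$, where
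\[
(\bar x,\bar y)=\sum_jA^{k+1}_{ij}(x_j,y_j),\qquad(\Delta_x,\Delta_y)=\sum_jA^k_{ij}\,\zeta_j\,(y_jz_j,w_j).
\]
We shall repeatedly use $A^k_{ij}\alpha_j\le CA^k_{ij}a_{jj}\le CA^{k+1}_{ij}$.

The linear part of (\ref{expand}) has conditional mean
\[
\eps^2\sum_jA^k_{ij}\alpha_j\big[2qy_jw_j-(\rho+q^2)y_j^2z_j\big].
\]
The bracket equals
\[
q^2(x_jw_j-y_j^2z_j)+q_j^2x_j(w_j-\rho x_jz_j)-x_jw_j(q_j-q)^2 .
\]
By (\ref{ineq}), the first two terms are nonnegative and $w_j\le1$. The conditional mean is therefore at least $-C_1\eps^2\sum_jA^{k+1}_{ij}x_j(q_j-q)^2$, for a constant $C_1\ge1$.

Next consider the last term of (\ref{expand}). Since $|\zeta_j|\le\eps\alpha_j$, we have $|\Delta_x|\le C\eps\bar x\le\bar x/2$. Also $|w_j-qy_jz_j|\le2x_j$, and the $\zeta_j$ are conditionally independent. Separating the variance from the squared mean gives
\[
\E_t(\Delta_y-q\Delta_x)^2\le C\eps^2\sum_j(A^k_{ij}\alpha_jx_j)^2+C\eps^4\bar x^2\le C\bar x\Big(\eps^2\max_jA^k_{ij}+\eps^4\Big).
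\]
Insert both estimates in (\ref{expand}), average over $i$, and use (\ref{gap}). We obtain
\[
\E_t\Phi_k(t+1)\ge\Phi_{k+1}(t)-C_1\eps^2\big(\Phi_{k+1}(t)-\Phi_0(t)\big)-C(\eps^2I_k+\eps^4).
\]

Let $J=\lfloor1/(C_1\eps^2)\rfloor$, so that $c\eps^{-2}\le J\le N$, and let $L(t)=J^{-1}\sum_{k<J}\Phi_k(t)$. Since $\Phi_{k+1}\le\Phi_J$ for $k<J$,
\[
\E_tL(t+1)-L(t)\ge\frac{1-C_1\eps^2J}{J}\big(\Phi_J(t)-\Phi_0(t)\big)-C\eps^4G^+\ge-C\eps^4G^+ .
\]
Hence $\rho e_{t_0+t}\ge\E L(t_0+t)\ge\E\Phi_0(t_0)-C\eps^4G^+t$, as claimed.
\end{proof}

If the initial forecasts are correct, so that $y_0=0$, the lemma gives $e_t\ge e_0-C\eps^4G^+t$. The next theorem covers all priors allowed by Assumption~\ref{as}.

\begin{theorem}\label{lower}
If there is no revealing signal, then $e_t\ge\um/8-C\eps^4G^+t$ for all $t$.
\end{theorem}

\begin{proof}
We will choose a large integer $K$ and then a small constant $c_*$. If $\eps^2G^+>c_*$, the claim follows from $e_t\ge\um-C\eps^2t$. Assume therefore that $\eps^2G^+\le c_*$, and note that this implies $\eps^2\le c_*$.

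Let $\mu_t^\circ$ solve (\ref{rule2}) from the same priors, with $\xi$ replaced by zero. This amounts to replacing the posterior in (\ref{rule}) by its expectation, which for a belief $\mu$ is
\begin{equation}\label{mean}
\mu(\theta)\Big(1+\frac{\eps^2y(y-\theta)}{m(0)m(1)}\Big).
\end{equation}
Choose states $\theta_1<0<\theta_2$ and $\kappa\in(0,1)$ with $\kappa\theta_1+(1-\kappa)\theta_2=0$. The function $\Psi(\mu)=\mu(\theta_1)^\kappa\mu(\theta_2)^{1-\kappa}$ is concave and at most $x$. Passing from $\mu$ to (\ref{mean}) changes $\log\Psi$ by at least $\eps^2y^2/(m(0)m(1))-C\eps^4\ge-C\eps^4$. By concavity and induction,
\[
x^\circ_{i,t}\ge\Psi(\mu^\circ_{i,t})\ge\um\exp(-C\eps^4t)\ge\um/2\qquad(t\le KN),
\]
provided $c_*$ is small in terms of $K$.

The drift in (\ref{rule2}) is $C\eps^2$-Lipschitz in the agent's belief. The noise terms have size at most $C\eps$ and are orthogonal across agents and periods. Since $\sum_iv_i\sum_j(A^k_{ij})^2\le I_k$, the numbers $d_t=(\E\|\mu_t-\mu_t^\circ\|^2)^{1/2}$ satisfy
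\[
d_t\le C\eps\Big(\sum_{k<t}I_k\Big)^{1/2}+C\eps^2\sum_{s<t}d_s .
\]
For $t\le KN$ we have $\sum_{k<t}I_k\le KG^+$. Gronwall's inequality then gives $d_t^2\le C_Kc_*$, where $C_K$ may also depend on $K$. By Chebyshev's inequality, $\sum_iv_i\mathbb P(x_{i,t}<\um/4)\le C_Kc_*$.

By Lemma~\ref{basic}, some $t_0<KN$ has $\E\|y_{t_0}\|^2\le C/K$. Every belief with $x>0$ satisfies
\[
x-\frac{y^2}{\rho x}\ge\frac{\um}{4}-\frac{4y^2}{\rho\um}-\frac2\rho\,\mathbf 1\{x<\um/4\}.
\]
The sum in Lemma~\ref{key} is thus at least $\um/4-C/K-C_Kc_*$. Choose $K$ and then $c_*$ so that this is at least $\um/8$. The theorem follows, because $e_t\ge e_{t_0+t}$.
\end{proof}

For the opposite bound, we observe that an uncertain agent keeps adding noise to the forecasts around her, while Lemma~\ref{basic} limits the total forecast error.

\begin{theorem}\label{upper}
For all $t$, we have $(t+1)e_t^2\le C/(\eps^4G^-)$.
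\end{theorem}

\begin{proof}
Let $Z_t=\eps\sum_{k<N}A^k(\alpha_{t+N-1-k}\,w_{t+N-1-k}\,\xi_{t+N-k})$. Iterating (\ref{xy}) for $N$ periods shows that
\[
\|Z_t\|\le\|y_{t+N}\|+\|y_t\|+C\eps^2\sum_{k<N}\|y_{t+k}\| .
\]
Since $\eps^2N\le2$, the Cauchy--Schwarz inequality and Lemma~\ref{basic} give $\sum_t\E\|Z_t\|^2\le C\eps^{-2}$. On the other hand, orthogonality of the noise terms gives
\[
\E\|Z_t\|^2=\eps^2\sigma^2\sum_{k<N}\sum_{i,j}v_i(A^k_{ij})^2\,\E\big[(\alpha_{j,t+N-1-k}\,w_{j,t+N-1-k})^2\big].
\]
Summing over $t\ge0$, we find
\[
\sum_t\E\|Z_t\|^2\ge c\eps^2G^-\sum_{s\ge N}\E\|w_s\|^2 .
\]
By (\ref{ineq}), $\rho x\le w+|y|$. Using also $G^-\le N$, we conclude that
\[
\sum_{s\ge0}e_s^2\le\sum_{s\ge0}\E\|x_s\|^2\le N+\frac{C}{\eps^4G^-}+\frac{C}{\eps^2}\le\frac{C}{\eps^4G^-}.
\]
The claim follows because $e_s$ is nonincreasing.
\end{proof}

The two bounds meet on the following class, which includes every symmetric network whose weight-preserving symmetries act transitively on the agents.

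\begin{definition}
A network is homogeneous if $A$ is symmetric and every power of $A$ has a constant diagonal. For such a network we write $r_k=A^{2k}_{ii}$ and $G=\sum_{k<N}r_k$.
\end{definition}

We can now state the main result.

\begin{theorem}\label{main}
Let Assumption~\ref{as} hold, fix $\eta\in(0,\um/8)$, and let $\eps$ be sufficiently small.
\begin{itemize}
\item[(a)] If there is a revealing signal, then $T(\eta)\asymp\eps^{-2}$.
\item[(b)] If there is no revealing signal, then
\[
\frac{c}{\eps^4G^+}\le T(\eta)\le\frac{C}{\eps^4G^-}.
\]
\item[(c)] If there is no revealing signal and the network is homogeneous, with eigenvalues $\lambda_1,\dots,\lambda_n$, then
\[
T(\eta)\asymp\frac1{\eps^4G}\asymp\eps^{-4}\Big(\frac1n\sum_{l=1}^n\frac1{\eps^2+1-\lambda_l}\Big)^{-1}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
In case (a) all false states have the same sign, so $y^2\ge\rho x^2$. Lemma~\ref{basic} then gives both $(t+1)e_t^2\le C\eps^{-2}$ and $e_t\ge\um-C\eps^2t$. Part (b) follows from Theorems~\ref{lower} and~\ref{upper}.

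For any symmetric $A$, the Cauchy--Schwarz inequality gives $I_{2k+1}\le I_{2k}\le\max_iA^{2k}_{ii}$. Therefore
\begin{equation}\label{sym}
G^-=\min_i\sum_{k<N}A^{2k}_{ii},\qquad G^+\le2\sum_{k<N}\max_iA^{2k}_{ii}.
\end{equation}
For a homogeneous network this says that $G^-=G$ and $G^+\le2G$. The eigenvalues lie in $[2a-1,1]$, so $1-\lambda_l^2\asymp1-\lambda_l$. Hence
\begin{equation}\label{spec}
G=\frac1n\sum_l\sum_{k<N}\lambda_l^{2k}\asymp\frac1n\sum_l\frac1{\eps^2+1-\lambda_l},
\end{equation}
which proves (c).
\end{proof}

Table~\ref{tab} lists some consequences. For the $d$-dimensional torus with equal weights on oneself and on each neighbor, it uses the standard estimate $r_k\asymp1/n+(k+1)^{-d/2}$. For symmetric networks with a fixed spectral gap, it uses (\ref{sym}) and the fact that $A^{2k}_{ii}-1/n$ is nonnegative and decays geometrically. The constants may depend on $d$ and on the gap.

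\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\caption{The order of the learning time for $n$ agents}\label{tab}
\begin{tabular}{l|c|c}
Network & Revealing signal & No revealing signal\\\hline
Single agent & $\eps^{-2}$ & $\eps^{-2}$\\
Ring & $\eps^{-2}$ & $\min\{n\eps^{-2},\ \eps^{-3}\}$\\
Torus, $d=2$ & $\eps^{-2}$ & $\min\{n\eps^{-2},\ \eps^{-4}/\log(1/\eps)\}$\\
Torus, $d\ge3$ & $\eps^{-2}$ & $\min\{n\eps^{-2},\ \eps^{-4}\}$\\
Fixed spectral gap & $\eps^{-2}$ & $\min\{n\eps^{-2},\ \eps^{-4}\}$
\end{tabular}
\end{table}

Among symmetric networks whose links are not weak, no design avoids the delay.

\begin{corollary}
In the setting of Theorem~\ref{main}(b), suppose that $A$ is symmetric and that all its positive entries are at least $a$. Then
\[
c\min\{n\eps^{-2},\eps^{-3}\}\le T(\eta)\le C\min\{n\eps^{-2},\eps^{-4}\}.
\]
For $a\le1/7$, the ring attains the lower order and the three-dimensional torus attains the upper order.
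\end{corollary}

\begin{proof}
Since $A^0_{ii}=1$ and $A^{2k}_{ii}\ge1/n$, we have $G^-\ge\max\{1,N/n\}$. This gives the upper bound. For the lower bound, by (\ref{sym}) it is enough to have the classical estimate $A^{2k}_{ii}\le4/n+C/\sqrt{k+1}$. We recall its proof by Nash's method.

Fix $i$, and let $f_j=A^k_{ij}$ and $u_k=A^{2k}_{ii}=\sum_jf_j^2$. The sequence $u_k$ is nonincreasing, and $\max_jf_j\ge u_k$. Suppose $u_k\ge4/n$. Fewer than $2/u_k\le n/2$ agents have $f_j>u_k/2$, so $f$ drops by at least $u_k/2$ along some simple path with at most $2/u_k$ links. On each link $A^2_{jl}\ge a^2$. Thus
\[
u_k-u_{k+1}=\sum_{j<l}A^2_{jl}(f_j-f_l)^2\ge a^2u_k^3/8 .
\]
It follows that $u_{k+1}^{-2}\ge u_k^{-2}+a^2/4$ as long as $u_k\ge4/n$, which proves the estimate. The last claim is read from Table~\ref{tab}.
\end{proof}

For three coins we can go beyond orders of magnitude. We use the maximal form of the Azuma--Hoeffding inequality.

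\begin{theorem}[Azuma \cite{Az}, Hoeffding \cite{Ho}]\label{azuma}
Let $S_l$ be a martingale with $S_0=0$ and $|S_l-S_{l-1}|\le b_l$, where the $b_l$ are constants. For every $\Lambda>0$,
\[
\mathbb P\Big(\max_l|S_l|>4\big(\Lambda\textstyle\sum_lb_l^2\big)^{1/2}\Big)\le2\exp(-8\Lambda).
\]
\end{theorem}

Let $\Theta=\{\theta_1,0,\theta_2\}$ with $\theta_1<0<\theta_2$, and let the network be homogeneous with $a_{ii}=a$. Define
\[
\chi=\frac{\eps^2|\theta_1\theta_2|}{\sigma^2},\qquad g(\beta)=\frac1n\sum_{l=1}^n\frac1{1-(\lambda_l-\beta)^2},\qquad V(x)=a^3\chi^2x^2(1-x)\,g(a\chi x).
\]

\begin{theorem}\label{curve}
In this setting, suppose that the agents share a prior with mean $y_0=0$ and weight $X_0$ on the false states. Fix $\eta\in(0,X_0)$. Let $X_{t+1}=X_t-V(X_t)$, and let $T$ be the first time at which $X_t\le\eta$. If $\eps^2G\log^3(n/\eps)\le c$ for a sufficiently small constant $c$, then with probability at least $1-\eps$,
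\[
\max_i\max_{t\le T}|x_{i,t}-X_t|\le C\eps\sqrt G\,\log(n/\eps).
\]
\end{theorem}

\begin{proof}
Put $F=\eps^2G$, $\Lambda=\log(n/\eps)$, and $\delta=\sqrt F\Lambda$. Since
\begin{equation}\label{factor}
1-(\lambda-\beta)^2=(1-\lambda+\beta)(1+\lambda-\beta),
\end{equation}
equation (\ref{spec}) shows that $g(\beta)\asymp G$ whenever $\beta\asymp\eps^2$. Hence $V\asymp\eps^2F$ on $[\eta/2,X_0]$. It follows that $X_t\in[\eta/2,X_0]$ for $t\le T$, and that $\eps^2FT\le C$. Because $r_k$ is nonincreasing,
\begin{equation}\label{long}
\eps^2\sum_{k<T}\sum_j(A^k_{ij})^2\le\eps^2(T/N+1)G\le C .
\end{equation}
All times below are at most $T$.

\emph{Step 1: a linear approximation.} Let
\[
\beta_t=a\chi X_t,\qquad\beta=a\chi\eta/2,\qquad B_t=A-\beta_tI,\qquad B=A-\beta I .
\]
Write $B_{s,\tau}=B_{s-1}\cdots B_{\tau+1}$ for $\tau<s$, an empty product being the identity. Entrywise, $0\le B_{s,\tau}\le B^{s-1-\tau}$. The rows of $\beta\sum_{k\ge0}B^k$ sum to one, and
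\begin{equation}\label{duhamel}
\beta\sum_{s=\tau+1}^{t-1}A^{t-1-s}B^{s-1-\tau}=A^{t-1-\tau}-B^{t-1-\tau}\le A^{t-1-\tau}.
\end{equation}
Put $\gamma_t=\alpha_tw_t$ and $\bar\gamma_t=\beta_t/\eps^2$. Both are bounded by $C$. By (\ref{xy}), $y_s=Y_s+R_s$, where
\[
Y_s=\eps\sum_{\tau<s}B_{s,\tau}(\gamma_\tau\xi_{\tau+1}),\qquad R_s=-\eps^2\sum_{\tau<s}B_{s,\tau}\big((\gamma_\tau-\bar\gamma_\tau)y_\tau\big).
\]
Define also
\[
Q_{i,s}=\eps^2\sigma^2\sum_{\tau<s}\sum_j\big((B_{s,\tau})_{ij}\,\gamma_{j,\tau}\big)^2\le C\eps^2g(\beta)\le CF .
\]
For a sequence of vectors $f_s$, let $\cS_t(f)=\eps^2\sum_{s<t}A^{t-1-s}f_s$. Then (\ref{xy}) gives
\begin{equation}\label{xrep}
x_t=X_0+M_t-\cS_t(\alpha zy^2),\qquad M_t=\eps\sum_{s<t}A^{t-1-s}(\alpha_sy_sz_s\xi_{s+1}).
\end{equation}

\emph{Step 2: concentration.} Let $h=C_2\sqrt{F\Lambda}$ for a large constant $C_2\ge1$. Let $\tilde M_t$ be $M_t$ with $y_{j,s}$ replaced by $y_{j,s}\mathbf 1\{|y_{j,s}|\le2h\}$. We claim that with probability at least $1-\eps$, for all $t$,
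\begin{equation}\label{good}
|Y_t|\le h,\qquad|\tilde M_t|\le C\delta,\qquad\big|\cS_t\big((1-X)(Y^2-Q)\big)\big|\le C\delta .
\end{equation}

Reveal the variables $\xi_{j,\tau+1}$ one at a time, in lexicographic order of $(\tau,j)$. The coefficient $u$ of $\xi_{j,\tau+1}$ in $Y_{i,s}$ is predictable, and $|u|\le C\eps B^{s-1-\tau}_{ij}$. The squares of these bounds sum to at most $CF$. Theorem~\ref{azuma} therefore bounds all partial sums of $Y_{i,s}$ by $h$.

The coefficient of $\xi_{j,\tau+1}$ in $\tilde M_{i,t}$ is at most $C\eps hA^{t-1-\tau}_{ij}$ in absolute value. By (\ref{long}) and Theorem~\ref{azuma}, $|\tilde M_{i,t}|\le Ch\sqrt\Lambda\le C\delta$.

For the third bound, note that $\xi^2=\sigma^2+(1-2p)\xi$. Hence $Y_{i,s}^2-Q_{i,s}$ is the sum over $(\tau,j)$ of
\[
\big(2P+(1-2p)u\big)\,u\,\xi_{j,\tau+1},
\]
where $P$ is the partial sum of $Y_{i,s}$ preceding $(\tau,j)$. Replace $P$ by $P\mathbf 1\{|P|\le h\}$. This changes nothing when all partial sums are bounded by $h$. Since $|u|\le C\eps\le Ch$, the new coefficient is predictable and bounded by $C\eps hB^{s-1-\tau}_{ij}$. By (\ref{duhamel}), the resulting coefficient of $\xi_{j,\tau+1}$ in the $i$th component of $\cS_t((1-X)(Y^2-Q))$ is bounded by $C\eps hA^{t-1-\tau}_{ij}$. We conclude as for $\tilde M$.

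We have used Theorem~\ref{azuma} at most $3n(T+1)\le Cn\eps^{-4}$ times, each with failure probability at most $2(\eps/n)^8$. This proves the claim. The rest of the argument is deterministic and assumes (\ref{good}).

\emph{Step 3: sums over time intervals.} Let
\[
U_s=\beta\sum_{\tau<s}B^{s-1-\tau}Y_\tau^2,\qquad H_s=Y_s^2+U_s+F .
\]
We claim that for $t'\le t$,
\begin{equation}\label{interval}
\eps^2\sum_{s=t'}^{t-1}A^{t-1-s}H_s\le C\big(\eps^2F(t-t')+\delta\big).
\end{equation}
For any $f$, the corresponding sum equals $\cS_t(f)-A^{t-t'}\cS_{t'}(f)$. The bound for $Y^2$ thus follows from (\ref{good}), $Q\le CF$, and $1-X_s\ge\um$. In $U_s$, the terms with $\tau\ge t'$ contribute no more than $Y^2$ does, by (\ref{duhamel}). The terms with $\tau<t'$ add up to at most $(1-\beta)^{s-t'}h^2$, so they contribute at most $\eps^2h^2/\beta\le C\delta$. This proves (\ref{interval}).

Now let $D_t=\delta+\max_i\max_{s\le t}|x_{i,s}-X_s|$. Write $D_s$ as the sum of its nonnegative increments, starting from $D_{-1}=0$, and apply (\ref{interval}) to each increment. This gives
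\begin{equation}\label{abel}
\cS_t(DH)\le C\eps^2F\sum_{s<t}D_s+C\delta D_{t-1}.
\end{equation}

\emph{Step 4: the variance of the linear approximation.} Let $\bar Q_s$ be $Q_{i,s}$ with $\gamma$ replaced by $\bar\gamma$. By homogeneity it does not depend on $i$, and it equals $\eps^2\sigma^2n^{-1}\sum_lq_s(\lambda_l)$, where
\[
q_0(\lambda)=0,\qquad q_{s+1}(\lambda)=(\lambda-\beta_s)^2q_s(\lambda)+\bar\gamma_s^2 .
\]
Let $q_s^*=\bar\gamma_s^2/(1-(\lambda-\beta_s)^2)$. Then $|q_{s+1}-q_s^*|\le(1-\beta)|q_s-q_s^*|$. By (\ref{factor}), $q_s^*\asymp1/(\eps^2+1-\lambda)$, and $\log q_s^*$ is a $C$-Lipschitz function of $X_s$. Hence $|q^*_{s+1}-q^*_s|\le C\eps^2Fq_s^*$. Summing a geometric series gives
\[
|q_s-q_s^*|\le C\,\frac{(1-\beta)^s+F}{\eps^2+1-\lambda}.
\]
With $Q_s^*=\eps^2\sigma^2\bar\gamma_s^2g(\beta_s)$, it follows from (\ref{spec}) that
\begin{equation}\label{Qstar}
|\bar Q_s-Q_s^*|\le CF\big((1-\beta)^s+F\big).
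\end{equation}
The definition of $V$ says precisely that
\begin{equation}\label{Xrep}
X_t=X_0-a\sigma^{-2}\cS_t\big((1-X)Q^*\big).
\end{equation}

\emph{Step 5: induction.} We show that $|y_t|\le2h$ and $D_t\le c_0\Lambda^{-1/2}$ for all $t$, where $c_0\le1$ is a small constant. This holds at $t=0$ if $F\Lambda^3$ is small. Suppose it holds at all times $s<t$.

With three states, $w=|\theta_1\theta_2|x+(\theta_1+\theta_2)y-y^2$. Also $|\alpha-a\sigma^{-2}|\le C|y|$ and $h\le C\delta$. Thus for $s<t$,
\begin{equation}\label{coef}
|\gamma_s-\bar\gamma_s|+|\alpha_sz_s-a\sigma^{-2}(1-X_s)|\le CD_s,\qquad|Q_s-\bar Q_s|\le CFD_s .
\end{equation}
Consequently, for $s\le t$,
\begin{equation}\label{rem}
|R_s|\le CD_{s-1}\,\beta\sum_{\tau<s}B^{s-1-\tau}|y_\tau| .
\end{equation}
The right side is at most $Cc_0\Lambda^{-1/2}h$, which is at most $\sqrt F$ for small $c_0$. In particular, $|y_t|\le2h$.

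Inserting $|y_\tau|\le|Y_\tau|+\sqrt F$ in (\ref{rem}) and using Jensen's inequality gives $|R_s|\le CD_s\sqrt{H_s}$. Together with (\ref{coef}), this yields
\[
|\alpha_sz_sy_s^2-a\sigma^{-2}(1-X_s)Y_s^2|\le CD_sH_s\qquad(s<t).
\]
Subtract (\ref{Xrep}) from (\ref{xrep}), and note that $M_t=\tilde M_t$. We replace $\alpha zy^2$ by $a\sigma^{-2}(1-X)Y^2$ using (\ref{abel}), then $Y^2$ by $Q$ using (\ref{good}), and then $Q$ by $Q^*$ using (\ref{coef}) and (\ref{Qstar}). The total contribution of (\ref{Qstar}) is at most $C\eps^2F(\beta^{-1}+FT)\le CF\le C\delta$. The same estimates hold at earlier times, so
\[
D_t\le C\delta+C\eps^2F\sum_{s<t}D_s .
\]
Since $\eps^2FT\le C$, Gronwall's inequality gives $D_t\le C\delta$, with a constant independent of $t$. This is at most $c_0\Lambda^{-1/2}$ when $F\Lambda^3$ is small enough. The induction is complete, and $D_T\le C\delta$ is the assertion.
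\end{proof}

\begin{corollary}
In the setting of Theorem~\ref{curve}, fix $p$, $\Theta$, $a$, the prior, and $\eta$. Along any sequence of signal strengths and homogeneous networks with $\eps^2G\log^3(n/\eps)\to0$,
\[
T(\eta)\sim\frac1{a^3\chi^2}\int_\eta^{X_0}\frac{dx}{x^2(1-x)\,g(a\chi x)} .
\]
In particular, consider a ring with self-reliance $a<1$ and weight $(1-a)/2$ on each neighbor. If $\eps\to0$, $n\eps\to\infty$, and $n$ is at most a fixed power of $1/\eps$, then
\[
T(\eta)\sim\frac{\sqrt{8(1-a)}}{a^{5/2}\chi^{3/2}}\int_\eta^{X_0}\frac{dx}{x^{3/2}(1-x)} .
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{curve} with $\eta/2$ in place of $\eta$. Then $e_t=X_t+o(1)$ uniformly until $X_t$ reaches $\eta/2$. On this range $V\asymp\eps^4G$, so $T(\eta)$ is asymptotic to the time at which $X_t$ reaches $\eta$. By (\ref{factor}), $\log V$ is $C$-Lipschitz there. Each step of the recursion therefore contributes $1+o(1)$ to $\int dx/V(x)$, which proves the first formula.

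The eigenvalues of the ring are $a+(1-a)\cos(2\pi l/n)$. Split (\ref{factor}) into partial fractions and compare the sum over $l$ with an integral. This gives
\[
g(\beta)=\frac1{2\sqrt{\beta^2+2(1-a)\beta}}+O\Big(1+\frac1{n\beta}\Big).
\]
For $\beta\asymp\eps^2$ and $n\eps\to\infty$, this is asymptotic to $(8(1-a)\beta)^{-1/2}$. Thus $G\asymp1/\eps$, the size condition holds, and the second formula follows from the first.
\end{proof}

\section{Conclusion and Future Direction}

A revealing signal is not needed for agents to learn, but it can decide how long learning takes. For weak, independent binary signals with a common likelihood function, and under Assumption~\ref{as}, its presence makes the order of the learning time independent of the network. In its absence, progress depends on forecast errors that averaging removes. We bounded the resulting delay from below on every network and found its order on every homogeneous one. For three states and a common prior with a correct forecast, we found the learning curve itself on homogeneous networks that satisfy a size condition.

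Two questions are left open. First, $G^+$ and $G^-$ can be far apart when some parts of a network mix much faster than others, and we have not determined the learning time in that case. Second, with more than two signal values, the absence of a revealing signal no longer implies that the true signal distribution is a mixture of the false ones. We expect the mixture condition to be the one responsible for the delay. Our proof of Lemma~\ref{key} uses the fact that the forecast error is a single number, so a proof for larger signal spaces would need a different potential function.

\end{document}
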